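# Prediction in locally stationary time series with long memory: a critical value for banding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictors obtained by inverting a banded or tapered estimate of the covariance matrix, for data with a smooth trend and locally stationary errors with memory parameter $d(t)\in(0,1/2)$. The estimate is never consistent in the operator norm. Nevertheless, its inverse and the predictor are consistent if $d$ lies below a critical value that depends only on the taper, and we determine the exact truncation risk. Above this value the predictor with the usual positive definite correction diverges. For plain banding the critical value is $(1-\alpha_0)/2=0.3457\ldots$, where $\alpha_0$ is the Littlewood–Salem–Izumi constant. It equals $1/2$ if and only if the taper is positive definite, so none of the flat-top tapers considered covers the whole long memory range.

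## 1 Introduction

A linear forecast of a time series solves a system of equations whose matrix is the covariance matrix of the data. For stationary series this matrix can be estimated by banding or tapering the sample auto-covariances [see Wu and Pourahmadi (2009) and McMurry and Politis (2010, 2015)]. Dette and Wu (2020) extended the approach to the model
$$X_{i,n}=\mu(i/n)+Z_{i,n},\qquad i=1,\dots,n, \tag{1.1}$$
with a smooth trend $\mu$ and locally stationary errors. Their predictor is an alternative to local autoregressive fitting [see Roueff and Sanchez-Perez (2018) and Ding and Zhou (2023)].

All these results assume short memory. The application in Dette and Wu (2020), however, concerns logarithms of absolute returns, and volatility series are often described by long memory models with $d$ near $0.4$ [see Andersen et al. (2003)]. This raises the question of how much memory the method can tolerate.

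The existing work on long memory uses other methods. For stationary series, Hidalgo and Yajima (2002) factorized a spectral estimate and Godet (2010) fitted long autoregressions. Locally stationary long memory models were studied by Beran (2009) and Roueff and von Sachs (2011), and parametric forecasts by Palma et al. (2013). The closest reference is Ing et al. (2016). These authors argued that the truncation error prevents one from estimating the inverse covariance matrix by inverting a banded or tapered estimate, and they banded the Cholesky factor instead.

In this paper we show that the answer is governed by a critical memory parameter. For plain banding it is the root $d_*=0.34577\ldots$ of
$$\int_0^{3\pi/2}u^{2d-1}\cos u\,du=0. \tag{1.2}$$
The number $\alpha_0=1-2d_*$ is classical. By results of Littlewood, Salem and Izumi, it separates the exponents $\alpha$ for which the partial sums of $\sum k^{-\alpha}\cos k\omega$ are uniformly bounded below from those for which they are not [see Zygmund (1959, Chapter V) and Arias de Reyna and van de Lune (2009)]. Its role in covariance estimation and prediction appears to be new, even for stationary errors.

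Section 2 introduces the model. In Section 3 we determine the critical value of a taper and show that below it the inverse of the inconsistent estimate is consistent. Section 4 gives the prediction risk below the critical value and proves divergence above it. Section 5 discusses the choice of the taper, and Section 6 contains the proofs.

## 2 Locally stationary processes with long memory

We drop the index $n$ and assume that $Z_i=G(i/n,\mathcal F_i)$, where $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ and
$$G(t,\mathcal F_i)=\sum_{j\ge0}\psi_j(t)\varepsilon_{i-j},\qquad \psi(t,z)=\sum_{j\ge0}\psi_j(t)z^j=(1-z)^{-d(t)}\Theta(t,z).$$
The following conditions are in force throughout.

- **(M1)** The trend $\mu$ is twice continuously differentiable on $[0,1]$.
- **(L1)** The $\varepsilon_i$ are independent and identically distributed, with mean $0$, variance $1$ and finite moments of all orders.
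- **(L2)** The function $d:[0,1]\to(0,1/2)$ is twice continuously differentiable.
- **(L3)** The series $\Theta(t,z)=\sum_{j\ge0}\theta_j(t)z^j$ has no zeros in $|z|\le1$, and $\sigma(t)=\theta_0(t)>0$. Its coefficients are real and twice continuously differentiable, with $|\theta_j^{(r)}(t)|\le C\chi^j$ for $r\le2$ and some $\chi\in(0,1)$.

**Example 2.1.** Conditions (L2) and (L3) hold for causal and invertible ARFIMA filters whose parameters are twice continuously differentiable functions of $t$, with $0<d(t)<1/2$. Constant parameters give stationary errors.

Write $f(t,\omega)=|\psi(t,e^{\mathrm i\omega})|^2$ and $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. The local auto-covariances $\gamma_k(t)$ are the Fourier coefficients of $f(t,\cdot)$. As $k\to\infty$,
$$\gamma_k(t)=A(t)k^{2d(t)-1}+O(k^{2d(t)-2}),\qquad A(t)=\frac{\Theta(t,1)^2}{2\Gamma(2d(t))\cos\pi d(t)}. \tag{2.1}$$

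Fix $t_0\in(0,1]$ and put $m=\lceil nt_0\rceil-1$. We observe $X_1,\dots,X_m$ and wish to predict $X_{m+1}$. Vectors are listed with the most recent observation first, so that coordinate $j\ge1$ belongs to the time $t_j=(m+1-j)/n$. Let $\Sigma$ be the covariance matrix of $\mathbf Z=(Z_m,\dots,Z_1)^\top$. The eigenvalue condition (E1) of Dette and Wu (2020) holds automatically in this model.

**Proposition 2.1.** *We have $\liminf_{n\to\infty}\lambda_{\min}(\Sigma)>0$.*

## 3 Covariance matrix estimation

Let $W_i(t;b)$, $i=1,\dots,m$, be the local linear weights for the design points $i/n$, with kernel $K$ and bandwidth $b$. Define
$$\hat\mu(t)=\sum_{i=1}^mW_i(t;\tau_n)X_i,\qquad \hat Z_i=X_i-\hat\mu(i/n),\qquad \hat\gamma_k(t)=\sum_{i=1}^{m-k}W_{i+k/2}(t;b_n)\hat Z_i\hat Z_{i+k},$$
where a weight with a half-integer index is the mean of its two neighbours. The estimator of Dette and Wu (2020) is
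$$\hat\Sigma=\Big(\kappa\big(\tfrac{j-k}{l}\big)\,\hat\gamma_{|j-k|}\big(\tfrac{t_j+t_k}{2}\big)\Big)_{1\le j,k\le m}. \tag{3.1}$$
We put $N=nb_n$ and make the following further standing assumptions.

- **(K)** The kernel $K\in C^2(\mathbb R)$ is a symmetric density with support $[-1,1]$.
- **(T)** The taper $\kappa$ is even, non-increasing on $[0,\infty)$ and zero outside $[-2,2]$, with $\kappa(0)=1$. Either $\kappa=\mathbf 1_{[-1,1]}$ (*banding*), or $\kappa$ is absolutely continuous with a derivative of bounded variation (*continuous taper*).
- **(B)** The tuning parameters are deterministic, $\tau_n\asymp b_n\asymp n^{-\varsigma}$ for some $\varsigma\in[1/5,1)$, and the integer $l=l_n$ satisfies $l\to\infty$ and $l^2\le N$.

The short memory theory of Dette and Wu (2020) requires $l^2=o(N)$, so (B) covers all band widths admitted there.

The critical value is defined through the functions
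$$\phi_d(x)=\int_0^\infty\kappa(u)u^{2d-1}\cos(xu)\,du,\qquad \Phi_d(x)=\frac{x^{2d}\phi_d(x)}{\Gamma(2d)\cos\pi d},$$
by
$$d_\kappa=\sup\{d\in(0,1/2):\ \phi_d(x)\ge0\text{ for all }x\}.$$

**Proposition 3.1.**

*(a) If $d<d_\kappa$, then $\phi_d$ is strictly positive.*

*(b) We have $d_\kappa\ge d_*$, with equality for banding.*

*(c) We have $d_\kappa=1/2$ if and only if $\kappa$ is a positive definite function. In particular, $d_\kappa<1/2$ if $\kappa=1$ near the origin.*

Let $\rho$ denote the operator norm and put $\bar d=\max_{t\le t_0}d(t)$.

**Theorem 3.1.** *There is a constant $c>0$ such that the following statements hold.*

*(a) $\rho(\hat\Sigma-\Sigma)\to\infty$ in probability.*

*(b) If $\bar d<d_\kappa$, then $\mathbb P(\lambda_{\min}(\hat\Sigma)\ge c)\to1$ and*
$$\rho(\hat\Sigma^{-1}-\Sigma^{-1})=o_{\mathbb P}(1).$$

*(c) If $\bar d>d_\kappa$, then $\mathbb P(\lambda_{\min}(\hat\Sigma)\le-c\,l^{2\bar d})\to1$.*

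**Remark 3.1.** At the frequency $x/l$, tapering multiplies the spectral density asymptotically by $\Phi_d(x)$. If this factor is positive, the distortion does not affect the inverse, because $1/f$ is small at such frequencies. If it is negative somewhere, it creates large negative eigenvalues. These are caused by truncation rather than sampling error, and they grow with the width of the band.

## 4 Prediction

Let $\hat{\boldsymbol\gamma}$ have the entries $\kappa(j/l)\hat\gamma_j\big(\frac{2m+1-j}{2n}\big)$, $j=1,\dots,m$, and let $\hat{\mathbf a}$ denote a solution of $\hat\Sigma\hat{\mathbf a}=\hat{\boldsymbol\gamma}$. For applications, Dette and Wu (2020) recommend replacing every eigenvalue $\lambda$ of $\hat\Sigma$ by $\max(\lambda,\eta_n)$, where
$$\eta_n=10\,m^{-\beta}\int_0^{m/n}\hat\gamma_0(t)\,dt$$
and $\beta>0$, with the default $\beta=1/2$. Call the resulting matrix $\hat\Sigma^{pd}$. The corrected coefficients and the forecast are
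$$\hat{\mathbf a}^{pd}=(\hat\Sigma^{pd})^{-1}\hat{\boldsymbol\gamma},\qquad \hat X_{m+1}=\hat\mu(m/n)+(\hat{\mathbf a}^{pd})^\top\hat{\mathbf Z}.$$

For a fixed vector $\mathbf a$ we define the excess risk
$$\mathcal E(\mathbf a)=\mathbb E(Z_{m+1}-\mathbf a^\top\mathbf Z)^2-\sigma^2\big(\tfrac{m+1}n\big)\ge0.$$
Evaluated at an estimate, it is the excess risk for an independent copy of the errors. If $\mathbf a^*$ is the vector of best linear coefficients, Proposition 2.1 gives $|\mathbf a-\mathbf a^*|^2\le C\mathcal E(\mathbf a)$.

In this section $d,\sigma,A$ and $f$ are evaluated at $t_0$. For a continuous taper, and for banding with $d<1/4$, put
$$e_l=\frac1{\pi l}\int_0^\infty\Big(\frac1{\Phi_d(x)}-1+\log\Phi_d(x)\Big)dx.$$
For banding with $d\ge1/4$, put
$$e_l=\frac{\log l}{2\pi^2l}\quad(d=1/4),\qquad e_l=A^2\big\langle|1-e^{\mathrm i\omega}|^{-2}f^{-2}\big\rangle\,l^{4d-2}\quad(d>1/4).$$
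Finally, let
$$r_n(t)=n^{\xi}(l/N)^{\min\{1/2,\,1-2d(t)\}},\qquad r_n=r_n(t_0),$$
where $\xi>0$ is arbitrary, but so small that $\sup_tr_n(t)$ tends to zero at a polynomial rate.

**Theorem 4.1.** *Assume that $d(t_0)<d_\kappa$.*

*(a) We have*
$$\mathcal E(\hat{\mathbf a}^{pd})^{1/2}=\sigma\,e_l^{1/2}(1+o(1))+O_{\mathbb P}(r_n).$$
*In particular, $|\hat{\mathbf a}^{pd}-\mathbf a^*|=o_{\mathbb P}(1)$.*

*(b) If also $lr_n^2\to0$, then $\mathcal E(\hat{\mathbf a}^{pd})/(\sigma^2e_l)\to1$ in probability, and*
$$X_{m+1}-\hat X_{m+1}=\sigma\,\varepsilon_{m+1}+o_{\mathbb P}(1).$$

*If $\bar d<d_\kappa$, the same statements hold with $\hat{\mathbf a}$ in place of $\hat{\mathbf a}^{pd}$.*

**Theorem 4.2.** *Assume that $d(t_0)>d_\kappa$, so that $d>1/4$.*

*(a) There is a constant $c>0$ such that, with probability tending to one,*
$$\mathcal E(\hat{\mathbf a}^{pd})\ge c\,n^{2\beta}l^{4d-1}.$$

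*(b) If $l^5\le N^{1-\delta}$ for some $\delta>0$, then, with probability tending to one, every solution of $\hat\Sigma\hat{\mathbf a}=\hat{\boldsymbol\gamma}$ satisfies $\mathcal E(\hat{\mathbf a})\ge N^{\delta/3}$.*

*(c) If $\varsigma=1/5$, $l=n^{o(1)}$ and $\beta<3/5$, then*
$$\liminf_{n\to\infty}\mathbb P\big(|X_{m+1}-\hat X_{m+1}|\ge n^\beta\big)>0.$$

**Remark 4.1.** For the corrected predictor only the memory at the forecast origin matters. Theorem 4.1 applies even if stronger memory at earlier times makes $\hat\Sigma$ indefinite. Theorems 4.1(a) and 4.2(a) therefore decide its consistency for all band widths in (B), except at $d(t_0)=d_\kappa$. We leave this boundary case open, as well as the behaviour of the uncorrected predictor for bands wider than those in Theorem 4.2(b).

## 5 Implementation

The table summarizes the results for common tapers. The value $0.38$ comes from a numerical evaluation of $\phi_d$ and is not used in the proofs.

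| Taper | $d_\kappa$ | Order of $e_l$ for $d<d_\kappa$ |
|---|---|---|
| Banding | $0.34577\ldots$ | $l^{-1}$, $l^{-1}\log l$, $l^{4d-2}$ for $d<\frac14$, $d=\frac14$, $d>\frac14$ |
| Trapezoid of Dette and Wu (2020) | about $0.38$ | $l^{-1}$ |
| Bartlett, Parzen | $1/2$ | $l^{-1}$ |

Consider banding with $l\asymp\log n$, $b_n\asymp n^{-1/5}$ and $\beta=1/2$. For $d(t_0)=0.3$ the forecast error is asymptotically the innovation. For $d(t_0)=0.4$ it exceeds $\sqrt n$ with probability bounded away from zero.

If long memory cannot be excluded, a positive definite taper avoids this failure. It is consistent for every $d\in(0,1/2)$ and needs no estimate of $d$. Its truncation risk has the same order as that of the best autoregression of order $l$, which for fractional noise is asymptotic to $\sigma^2d^2/l$ [by the formulas in Hosking (1981)]. All these statements are asymptotic, and we have not studied data-driven tuning.

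## 6 Appendix: Proofs

The letters $c,C$ denote positive constants that may change between occurrences. We use the following notation.

- We write $b=b_n$, $[k]=1+|k|$ and $L=\lceil l\log^2n\rceil$.
- For a sequence, $\|v\|_{BV}=\max|v_k|+\sum|v_{k+1}-v_k|$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.
- $P_I$ projects onto the coordinates in a set $I$, and $P_J$ onto the first $J$ coordinates.
- $T(h)$ is the Toeplitz operator on $\ell^2(\mathbb N)$ with symbol $h$.
- A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.
- $Y\prec y$ means that, for every $\epsilon>0$, with probability tending to one we have $|Y|\le n^\epsilon y$, simultaneously for all parameters involved.

For $|\omega|\le\pi$ and $\check x(\omega)=\sum_jx_je^{\mathrm ij\omega}$, put
$$s=\min(l,1/|\omega|),\qquad w=s^{2d(t)},\qquad \|x\|_w^2=\langle|\check x|^2w\rangle\ge c|x|^2.$$
Since $\xi$ is arbitrary, powers of $\log n$ are absorbed into $r_n(t)$.

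### 6.1 Some auxiliary results

Let $\gamma_k(u,t)=\mathbb E\,G(u,\mathcal F_0)G(t,\mathcal F_k)$, $d_1=d(u)$ and $d_2=d(t)$. If $\Theta=1$ and $k\ge0$, Gauss's summation formula gives
$$\gamma_k(u,t)=\frac{\Gamma(1-d_1-d_2)}{\Gamma(d_2)\Gamma(1-d_2)}\,\frac{\Gamma(k+d_2)}{\Gamma(k+1-d_1)},\qquad \gamma_{-k}(u,t)=\gamma_k(t,u).$$
The general case is the convolution of this sequence with a geometrically decaying one. Stirling's formula, together with Cauchy's estimates in $d_1,d_2$, now yields (2.1) and
$$|\partial^r\Delta^p\gamma_k(u,t)|\le C[k]^{d_1+d_2-1-p}\log^r(1+[k]),\qquad p,r\le2. \tag{6.1}$$
Here $\Delta$ is the difference in $k$, and $\partial^r$ is any derivative of order $r$ in $(u,t)$.

**Proposition 6.1.** *Let $I$ be an interval of at most $5l$ integers at distance $h$ from $0$, on which $|c_k|\le[k]^{2d-1}$ and $|\Delta c_k|\le[k]^{2d-2}$. Then*
$$\Big|\sum_{k\in I}v_kc_ke^{\mathrm ik\omega}\Big|\le C\|v\|_{BV}\,s^{2d}(1+h/l)^{2d-1}.$$

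*Proof.* By summation by parts we may take $v=1$. Terms with $|k|\le s$ occur only if $h\le s$, and they contribute $O(s^{2d})$. The others contribute at most $Cs\max(s,h)^{2d-1}$, by the triangle inequality if $s=l$ and by summation by parts otherwise. As $s\le l$, the claim follows. ∎

Define $g(t,\omega)=\sum_k\kappa(k/l)\gamma_k(t)e^{\mathrm ik\omega}$ and $q=g/f$. Let $D_l$ be the Dirichlet kernel.

**Proposition 6.2.** *Uniformly in $t$, we have $|g|\le Cw$ and, for bounded $x$,*
$$g(t,x/l)=2A\,l^{2d}\phi_d(x)+O(1). \tag{6.2}$$
*In particular $q(t,x/l)\to\Phi_d(x)$. For $l|\omega|\ge1$,*
$$q-1=\begin{cases}\gamma_lD_l/f+O\big((l|\omega|)^{2d-2}\big)=O\big((l|\omega|)^{2d-1}\big)&\text{for banding,}\\ O\big((l|\omega|)^{-1}\big)&\text{for a continuous taper.}\end{cases} \tag{6.3}$$

*Proof.* The first bound follows from Proposition 6.1. Formula (6.2) follows from (2.1) by comparing the sum with an integral.

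For banding, $f-g=-\gamma_lD_l+\sum_{k\ge l}(\gamma_k-\gamma_{k+1})D_k$. A second summation by parts bounds the last sum by $Cl^{2d-2}\omega^{-2}$.

For a continuous taper, $g$ is the convolution of $f$ with an even kernel of average one that is bounded by $C/(l\lambda^2)$. On $|\lambda|\le|\omega|/2$ use symmetry and $|\partial_\omega^2f|\le C|\omega|^{-2d-2}$. On the complement use $f\le C|\omega|^{-2d}$. Each part contributes $O(|\omega|^{-2d-1}/l)$ to $g-f$. ∎

Proposition 3.1(a), which is proved independently below, now gives two consequences. Uniformly on compact sets of $t$ with $d(t)<d_\kappa$,
$$cw\le g\le Cw. \tag{6.4}$$
If $d(t)>d_\kappa$, then
$$g\le-c\,l^{2d}\ \text{ on an interval of length }c/l,\qquad g\ge cw\ \text{ for }|\omega|\ge C/l. \tag{6.5}$$

The next result shows that the estimation error is small relative to $w$. Let $S_k(t,\omega)=\sum_{|j|\le k}\gamma_j(t)e^{\mathrm ij\omega}$. Define $\hat S_k$ and $\hat g$ by replacing $\gamma_j$ with $\hat\gamma_{|j|}$.

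**Proposition 6.3.** *For $r\in\{0,1\}$, $k\le2l$, $t\in[0,(m+1)/n]$ and all $\omega$,*
$$b^r\partial_t^r(\hat S_k-S_k)\prec(l/N)^{\min\{1/2,\,1-2d(t)\}}\,w.$$

*Proof.* In this proof indices are in natural time order, $d=d(t)$ and $\sigma_{ij}=\mathrm{Cov}(Z_i,Z_j)$. Put $V_i=b^r\partial_t^rW_i(t;b)$. By (K) and the explicit form of the weights, $|V_i|\le C/N$ and $|V_{i+1}-V_i|\le C/N^2$. Also $\sum_iV_i\,p(i/n)=b^rp^{(r)}(t)$ for linear $p$. We have
$$b^r\partial_t^r\hat S_k=\sum_{i,j}B_{ij}\hat Z_i\hat Z_j,\qquad B_{ij}=V_{(i+j)/2}\cos((i-j)\omega)\mathbf 1(|i-j|\le k).$$
Only indices in an interval $U$ of length $O(N)$ around $nt$ occur. Since $b\log n\to0$, the exponents $d_1,d_2$ in (6.1) can be replaced by $d$ on $U$. Hence $h\mapsto\sigma_{i,i+h}$ satisfies the hypotheses of Proposition 6.1 up to a constant. For $|h|\le2l$, the sequence $\sigma_{i,i+h}-\gamma_h(i/n)$ satisfies them with the factor $Cl\log n/n\le Cl/N$.

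*Mean.* In $\sum B_{ij}\sigma_{ij}$ replace $V_{(i+j)/2}$ by $V_i$, replace $\sigma_{ij}$ by $\gamma_{j-i}(i/n)$, and complete the $O(l)$ rows that are cut off by the ends of the sample. By Proposition 6.1 each step costs $O(wl/N)$. The result is
$$\sum_iV_iS_k(i/n,\omega)=b^r\partial_t^rS_k+O(wb^2\log^2n),$$
and $b^2=O(N^{-1/2})$ by (B).

*Fluctuation.* For $i,j\in U$, Proposition 6.1 gives $|(B\Sigma)_{ij}|\le CN^{-1}w(1+|i-j|/l)^{2d-1}$. Therefore
$$\mathrm{tr}(B\Sigma B\Sigma)\le\frac{Cw^2}N\sum_{0\le h\le CN}(1+h/l)^{4d-2}\le Cw^2(l/N)^{\min\{1,2-4d\}}\log n.$$
By Whittle (1960), the $L^p$ norm of a centred linear or quadratic form in the $\varepsilon_i$ is at most $C_p$ times the Euclidean norm of its coefficients. For $\sum B_{ij}Z_iZ_j$ the square of the latter norm is $\mathrm{tr}(B\Sigma B\Sigma)$.

*Trend.* A deterministic vector $v$ supported within $O(N)$ of $nt$ satisfies $\|\sum v_iZ_i\|_p\le C_pN^{d+1/2}\max|v_i|$. Thus $\zeta=\hat\mu-\mu$ obeys
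$$\|\zeta(u)\|_p+b\|\zeta'(u)\|_p\le C_pN^{d-1/2}\qquad(|u-t|\le Cb). \tag{6.6}$$
It follows that $\|(\zeta(i/n))_{i\in U}\|_{BV}\prec N^{d-1/2}$. For every interval $I\subset U$, the entries of $B\mathbf 1_I$ are $O(s/N)$. Summation by parts gives
$$\Big|\sum B_{ij}\zeta(\tfrac in)Z_j\Big|+\Big|\sum B_{ij}\zeta(\tfrac in)\zeta(\tfrac jn)\Big|\prec sN^{2d-1}\le w(l/N)^{1-2d}.$$

All moment bounds hold for every $p$. Markov's inequality therefore makes the estimates simultaneous on any grid of polynomial size. This suffices, because the Lipschitz constants in $(t,\omega)$ are at most $n^C(1+\max\hat Z_i^2)$. ∎

From now on we work on an event, of probability tending to one, on which the left-hand side in Proposition 6.3 is bounded by $r_n(t)w$. On this event $|\hat g-g|\le Cr_n(t)w$ and $\eta_n\asymp n^{-\beta}$. Taking $\omega=\pi$ gives $|\hat\gamma_k|\le C$ and $|\hat\gamma_k'(t)|\le C(1+r_n(t)/b)$.

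Let $v$ be an even sequence supported on $|k|\le2l$ with $\|v\|_{BV}\le C$. A superscript $v$ means that $\kappa(k/l)$ is replaced by $v_k$. Let $I$ be an interval of at most $J$ indices, $2l\le J\le N$, whose times are within $CJ/n$ of $t$. Bounding row sums gives
$$\rho\big(P_I(\hat\Sigma^v-T(\hat g^v(t,\cdot)))P_I\big)\le C(b+r_n(t))\,lJ/N. \tag{6.7}$$
For $J\le L$ the right-hand side is $O(r_n(t))$, because $l^2\le N$ and $l^2/n\le C(l/N)^{1/2}$. Hence, for $x,y$ supported on such an interval,
$$\big|x^*(\hat\Sigma^v-T(g(t,\cdot)))y\big|\le C\big(r_n(t)+\|v-\kappa(\cdot/l)\|_{BV}\big)\|x\|_w\|y\|_w. \tag{6.8}$$
Let $\mathbf g$ and $\hat{\mathbf g}$ be the vectors of Fourier coefficients of orders $1,2,\dots$ of $g(t_0,\cdot)$ and $\hat g(t_0,\cdot)$. In the same way,
$$|\hat{\boldsymbol\gamma}-\hat{\mathbf g}|\le C(b+r_n)\,l^2/N. \tag{6.9}$$

### 6.2 Proof of Propositions 2.1 and 3.1

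*Proof of Proposition 2.1.* Let $\pi_k(t)$ be the coefficients of $1/\psi(t,z)$. Define lower triangular $m\times m$ matrices by $\Psi_{kj}=\psi_{k-j}(t_j)$ and $\Pi_{ji}=\pi_{j-i}(t_j)$. The coefficient of $\varepsilon_{m+1-k}$ in $x^\top\mathbf Z$ is $(\Psi x)_k$, so $\Sigma\ge\Psi^\top\Psi$.

As in (6.1), the functions $[k]^{1-d(t)}\psi_k(t)$ and $[k]^{1+d(t)}\pi_k(t)$ and their first derivatives are uniformly bounded. In particular $\rho(\Pi)\le C$. Write $\Psi\Pi=I+R$, where $R$ is strictly lower triangular. For $k>i$ we have $\sum_j\psi_{k-j}(t_i)\pi_{j-i}(t_i)=0$. Subtracting this sum and applying the mean value theorem gives
$$|R_{ki}|\le\frac Cn\sum_{j=i}^k\sup_t\,[k-j]^{d(t)-1}[j-i]^{-d(t)}\Big(1+\Big|\log\frac{[k-j]}{[j-i]}\Big|\Big)\le\frac Cn.$$
The entries of $(I+R)^{-1}-I$ are then at most $(C/n)(1+C/n)^m$. Hence $\Psi^{-1}=\Pi(I+R)^{-1}$ has bounded norm, which proves the proposition. By triangularity we also obtain, for every $J$,
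$$|P_J\Psi x|\ge c|P_Jx|,\qquad x^\top\Sigma^{-1}x\le C|\Pi^\top x|^2. \tag{6.10}$$
∎

*Proof of Proposition 3.1.* (a) Suppose that $\phi_{d'}\ge0$ and $d<d'\le1/2$. With $a=2(d'-d)$ we have $u^{-a}=\Gamma(a)^{-1}\int_0^\infty y^{a-1}e^{-yu}dy$. This represents $\phi_d$ as a mixture of Poisson integrals of $\phi_{d'}$, and these are strictly positive.

(b) For banding, $x^{2d}\phi_d(x)=C_d(x):=\int_0^xu^{2d-1}\cos u\,du$. The local minima of $C_d$ on $(0,\infty)$ lie at $3\pi/2+2\pi j$, and their values increase with $j$. So $C_d\ge0$ if and only if $\int_0^{3\pi/2}(2u/\pi)^{2d-1}\cos u\,du\ge0$. Since $\log(2u/\pi)\cos u\le0$ on this range, the integral decreases strictly in $d$, from $+\infty$ to $-1$. Hence $d_\kappa=d_*$.

A general $\kappa$ is a mixture of the indicators $\mathbf 1_{[-y,y]}$. Thus $x^{2d}\phi_d(x)$ is a mixture of the values $C_d(xy)$, and $d_\kappa\ge d_*$.

(c) By the argument for (a) and continuity in $d$, we have $d_\kappa=1/2$ if and only if $\phi_{1/2}\ge0$. This means that $\kappa$ is positive definite. A positive definite function that equals one near the origin is constant, which (T) excludes. ∎

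### 6.3 Proof of Theorem 3.1

We use the fact that the norm of a matrix with band width $O(l)$ is at most a constant times the largest norm of its diagonal blocks of size $O(l)$. Let $d(t)=\bar d$.

(a) By (6.8), $\rho(\hat\Sigma)\le Cl^{2\bar d}$. On $\lfloor N\rfloor$ consecutive indices near the time $t$ we have $\Sigma_{jk}=\gamma_{j-k}(t)+o([j-k]^{2\bar d-1})$. A constant test vector gives $\rho(\Sigma)\ge cN^{2\bar d}$.

(c) By (6.5), choose $\omega_0$ with $g(t,\omega_0)\le-cl^{2\bar d}$. Take $x_j=e^{\mathrm ij\omega_0}$ on $L$ consecutive indices near the time $t$. Then $x^*T(g)x=Lg^v(t,\omega_0)$ with $v_k=\kappa(k/l)(1-|k|/L)$, and $g^v-g=O(wl/L)$. The claim follows from (6.8).

(b) With $v_k=\kappa(k/l)/(1-|k|/L)$ we have the identity $\hat\Sigma=L^{-1}\sum_IP_I\hat\Sigma^vP_I$, where $I$ runs over all intervals of $L$ integers. Put $\underline w=s^{2\min d}$. By (6.4) and (6.8),
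$$y^\top\hat\Sigma y\ge\frac cL\sum_I\|P_Iy\|_{\underline w}^2\ge c|y|^2. \tag{6.11}$$
This is the first assertion. We prove the second in three steps. Let $D$ be the difference matrix, $(Dx)_i=x_i-x_{i+1}$ for $i<m$, and let $x=x^{(n)}$ denote unit vectors.

*Step 1: $\rho(D(\hat\Sigma-\Sigma))\to0$.* Let $\Sigma'$ be the matrix (3.1) with $\gamma_k$ in place of $\hat\gamma_k$. Since $(1-e^{-\mathrm i\omega})(\hat g-g)=O(r_n(t))$, formula (6.7) and the fact above give $\rho(D(\hat\Sigma-\Sigma'))\to0$.

Each fixed diagonal of $D(\Sigma'-\Sigma)$ tends to zero uniformly. By (6.1), the sum over $|h|>J$ of the largest entry on the $h$th diagonal is $O(J^{-c})$. Hence $\rho(D(\Sigma'-\Sigma))\to0$.

*Step 2: if $|D\Sigma x|\to0$, then $|Dx|\to0$ and $x_1,x_m\to0$.* Let $Q_{ij}$ be the Fourier coefficient of order $i-j$ of $1/f(t_i,\cdot)$. The entries of $Q$, $D\Sigma$ and $QD\Sigma$ are $O([i-j]^{-1-c})$. By dominated convergence, $(QD\Sigma-D)_{ij}\to0$ for fixed $i-j$ as $\min(i,m-i)\to\infty$. Therefore
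$$\lim_{J\to\infty}\limsup_n\sum_{J<i<m-J}(Dx)_i^2=0.$$

It remains to show that every pointwise subsequential limit of $(x_j)_{j\ge1}$, or of $(x_{m+1-j})_{j\ge1}$, vanishes. The generating function $u(z)$ of such a limit, with first entry $u(0)$, lies in the Hardy space $H^2$. Let $f$ be taken at the corresponding end point. Then $(1-\bar z)fu$ has no Fourier coefficients of non-negative order, so $(z-1)fu\in\overline{H^2}$.

Multiplication by the bounded function $1/\bar\psi$ shows that $(z-1)\psi u\in\overline{H^2}\cap H^2$, so this function is constant. Thus $u$ is a multiple of $(1-z)^{d-1}/\Theta$. The latter is not in $H^2$ because $d<1/2$, and so $u=0$.

*Step 3: if $|Dx|\to0$ and $x_1,x_m\to0$, then $x^\top\Sigma^{-1}x\to0$ and $x^\top\hat\Sigma^{-1}x\to0$.* The $\pi_k(t)$ are uniformly summable with sum zero, and every fixed shift of $x$ differs from $x$ by $o(1)$. Hence $|\Pi^\top x|\to0$, and (6.10) gives the first claim.

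For the second, write $x^\top y=L^{-1}\sum_I(P_Ix)^\top P_Iy$ with $y=\hat\Sigma^{-1}x$. The Cauchy–Schwarz inequality and (6.11) give
$$x^\top\hat\Sigma^{-1}x\le\frac CL\sum_I\|P_Ix\|^2_{1/\underline w}.$$
For every $\epsilon>0$ and large $n$ we have $1/\underline w\le\epsilon+C_\epsilon|1-e^{\mathrm i\omega}|^2$. The right-hand side is then at most $C\epsilon+C_\epsilon(|Dx|^2+x_1^2+x_m^2+2/L)$.

To finish, suppose that along a subsequence $\hat\Sigma^{-1}-\Sigma^{-1}$ has a unit eigenvector $x$ whose eigenvalue $\lambda$ stays away from zero. By Step 1 and (6.11),
$$\lambda D\Sigma x=D(\Sigma-\hat\Sigma)\hat\Sigma^{-1}x\to0.$$
Steps 2 and 3 give $\lambda=x^\top(\hat\Sigma^{-1}-\Sigma^{-1})x\to0$, a contradiction. ∎

### 6.4 Proof of Theorem 4.1

All local quantities are evaluated at $t_0$.

*Step 1: localization.* We use the exponential conjugation of Combes and Thomas (1973). Let $H$ be the leading $L\times L$ block of $\hat\Sigma$, and let $\alpha=c_0/l$ with $c_0$ small. After conjugation by $\mathrm{diag}(e^{\pm\alpha j})$, the symmetric part of $H$ has the lag weights $\kappa(k/l)\cosh(\alpha k)$. By (6.4) and (6.8) it is at least $cI$. Hence, for every $\lambda\le c/2$,
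$$|(H-\lambda)^{-1}_{jk}|\le Ce^{-\alpha|j-k|}. \tag{6.12}$$
The same bound holds for $T(g)^{-1}$.

Let $\tilde{\mathbf a}=H^{-1}\hat{\boldsymbol\gamma}$, extended by zeros. Then $|\tilde a_j|\le n^Ce^{-\alpha j}$, and $\hat\Sigma\tilde{\mathbf a}-\hat{\boldsymbol\gamma}$ is negligible.

Let $y$ be a unit eigenvector of $\hat\Sigma$ with eigenvalue $\lambda\le\eta_n$. The vector $(H-\lambda)P_Ly$ is supported on $L-2l<j\le L$. By (6.12), $|y_j|\le n^Ce^{-\alpha(L-j)}$ for $j\le L$, so $y^\top\tilde{\mathbf a}$ is negligible. It follows that $\hat\Sigma^{pd}\tilde{\mathbf a}-\hat{\boldsymbol\gamma}$ is negligible. Since $\hat\Sigma^{pd}\ge\eta_nI$, so is $\hat{\mathbf a}^{pd}-\tilde{\mathbf a}$. If $\bar d<d_\kappa$, then (6.11) gives the same conclusion for $\hat{\mathbf a}$.

*Step 2: reduction to the stationary problem.* Put $\mathbf a=T(g)^{-1}\mathbf g$. The Szegő–Kolmogorov factorization gives
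$$|1-\check{\mathbf a}|^2=e^{\langle\log g\rangle}/g. \tag{6.13}$$
By (6.4), $\|\mathbf a\|_w\le C$ and $|\check{\mathbf a}(0)|\le C$. The vector $\bar{\mathbf a}=P_L\mathbf a$ differs negligibly from $\mathbf a$. For $x=\tilde{\mathbf a}-\bar{\mathbf a}$, up to a negligible term,
$$c\|x\|_w^2\le x^\top Hx=x^\top(\hat{\boldsymbol\gamma}-\hat{\mathbf g})+\langle\check x(\hat g-g)\rangle-x^\top(H-T(g))\bar{\mathbf a}\le Cr_n\|x\|_w,$$
by (6.8), (6.9) and $\langle w\rangle\le C$. Hence
$$\|\tilde{\mathbf a}-\bar{\mathbf a}\|_w\le Cr_n. \tag{6.14}$$
Since $x$ is supported on $L$ consecutive coordinates, Proposition 6.1 with $L$ in place of $l$ gives
$$\langle|\check x|^2f\rangle=\langle|\check x|^2S_L\rangle\le C(L/l)^{2d}\|x\|_w^2.$$

The quantity $\mathcal E(\tilde{\mathbf a})^{1/2}$ is the $L^2$ norm of $Z_{m+1}-\sigma(\frac{m+1}n)\varepsilon_{m+1}-\tilde{\mathbf a}^\top\mathbf Z$, with $\tilde{\mathbf a}$ held fixed. By (6.1), $G$ is Lipschitz in $L^2$. Replacing all times by $t_0$ therefore changes this norm by $O(L^{3/2}/n)=O(r_n)$. Using (6.13), (6.14) and $\sigma^2=e^{\langle\log f\rangle}$, we obtain
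$$\mathcal E(\tilde{\mathbf a})^{1/2}=\sigma\big(e^{\langle\log q\rangle}\langle1/q\rangle-1\big)^{1/2}+O(r_n). \tag{6.15}$$

*Step 3: the truncation risk.* Put $M=\langle1/q-1+\log q\rangle$ and $\ell=\langle\log q\rangle$. By (6.4), $c\min\{1,(l|\omega|)^{2d}\}\le q\le C$.

For a continuous taper, or for banding with $d<1/4$, substitute $x=l\omega$. The integrand of $M$ is $O(x^{-2d})$ for $x\le1$. By (6.3) it is $O(x^{-2})$, respectively $O(x^{4d-2})$, for $x\ge1$. Dominated convergence gives $M\sim e_l$.

For banding with $d\ge1/4$, any fixed range $|\omega|\le C/l$ contributes $O(1/l)$ to $M$, and so does the squared remainder in (6.3). Therefore
$$M\sim\tfrac12\gamma_l^2\langle D_l^2/f^2\rangle=\gamma_l^2\Big\langle\frac{1-\cos(2l+1)\omega}{|1-e^{\mathrm i\omega}|^2f^2}\Big\rangle\sim e_l.$$
For $d>1/4$ the last step is the Riemann–Lebesgue lemma. For $d=1/4$ the average is asymptotic to $\pi^{-1}\Theta(t_0,1)^{-4}\log l$, and $A^2=\Theta(t_0,1)^4/(2\pi)$.

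In all cases $\ell=\langle q-1\rangle+O(e_l)$. For a continuous taper, $\langle q-1\rangle=O(\log l/l)$. For banding,
$$\langle q-1\rangle=\gamma_l\langle D_l/f\rangle+O(1/l)=o(l^{2d-1}),$$
because the Fourier series of $1/f$ converges to $0$ at the origin. Hence $\ell^2=o(e_l)$. The bracket in (6.15) equals $e^\ell(1-\ell+M)-1\sim e_l$, which proves (a).

*Step 4: the forecast.* The first claim in (b) follows from (a), since $e_l\ge c/l$. Steps 2 and 3 also show that $\mathcal E(\bar{\mathbf a})\to0$ for the deterministic vector $\bar{\mathbf a}$. By (6.14),
$$(\tilde{\mathbf a}-\bar{\mathbf a})^\top\mathbf Z=O_{\mathbb P}(r_n\sqrt l)=o_{\mathbb P}(1),\qquad \Big|\sum_j\tilde a_j\Big|\le C.$$
Finally, (6.6) gives $\zeta(t_1)=o_{\mathbb P}(1)$ and $\sum_j\tilde a_j(\zeta(t_j)-\zeta(t_1))\prec L^{3/2}N^{d-3/2}$, which tends to zero at a polynomial rate. The estimation of the trend therefore contributes $o_{\mathbb P}(1)$ to the forecast. ∎

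### 6.5 Proof of Theorem 4.2

By Proposition 2.1, $\mathcal E(\mathbf a)^{1/2}\ge c|\mathbf a|-C$. For (a) and (b) it therefore suffices to bound the coefficient vectors from below.

Put $h=\hat g(t_0,\cdot)$ and $T=T(h)$. The function $h$ satisfies (6.5) and $|h|\le Cw$. Kolmogorov's formula, applied to $h-z$ for real $z<\min h$ and continued analytically to $\operatorname{Im}z>0$, gives
$$F(z):=\hat{\mathbf g}^\top(T-z)^{-1}\hat{\mathbf g}=\langle h\rangle-z-\exp\langle\log(h-z)\rangle. \tag{6.16}$$
This identity belongs to the spectral theory of Toeplitz operators [see Rosenblum (1965)].

*Proof of (a).* Let $\nu$ be the spectral measure of $T$ at $\hat{\mathbf g}$, and $\hat\nu$ that of $\hat\Sigma$ at $\hat{\boldsymbol\gamma}$. By (6.16), the absolutely continuous part of $\nu$ has the density
$$\pi^{-1}\exp\langle\log|h-\lambda|\rangle\,\sin\big(\pi\langle\mathbf 1(h<\lambda)\rangle\big).$$
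By (6.5), the sine is at least $c/l$ on an interval $I=[-2c_1l^{2d},-c_1l^{2d}]$. For every real $x$, the average of $\log|x-\lambda|$ over $\lambda\in I$ is at least $\log(|I|/2e)$. Jensen's inequality gives
$$\nu(I)\ge c|I|^2/l\ge c\,l^{4d-1}.$$
On the other hand, $\nu$ is supported on $|\lambda|\le Cl^{2d}$, and its total mass is at most $\langle h^2\rangle\le Cl^{4d-1}$.

The $k$th moments of $\nu$ and $\hat\nu$ involve only the first $2l(k+1)$ coordinates. By (6.7) and (6.9), every fixed polynomial $p$ satisfies
$$\int p(\lambda/l^{2d})\,d(\hat\nu-\nu)=o(l^{4d-1}).$$
Choose $p\le\mathbf 1_{(-\infty,0]}$ on $\mathbb R$ with $p\ge1/2$ on $[-2c_1,-c_1]$ and $p\ge-\epsilon$ on $[-C,C]$. Such a polynomial is obtained by uniform approximation on $[-2C,2C]$ and subtraction of a high even power of $2\lambda/(3C)$. For small $\epsilon$ we get $\hat\nu((-\infty,0])\ge cl^{4d-1}$. Consequently
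$$\hat{\boldsymbol\gamma}^\top\hat{\mathbf a}^{pd}=\int\frac{d\hat\nu(\lambda)}{\max(\lambda,\eta_n)}\ge\frac{c\,l^{4d-1}}{\eta_n}.$$
The vector $\hat{\boldsymbol\gamma}$ is supported on the first $2l$ coordinates and has norm $O(l^{2d-1/2})$. Hence
$$\eta_n|P_{2l}\hat{\mathbf a}^{pd}|\ge c\,l^{2d-1/2}, \tag{6.17}$$
which proves (a).

*A resolvent comparison.* Let $M$ be symmetric, with band width $2l$ and absolute row sums $O(l)$. Let $y=\operatorname{Im}z>0$ and $\Lambda=\mathrm{diag}(e^{\alpha j})$, where $\alpha=c\min(1,y)/l^2$ and $c$ is small. Then $\rho(\Lambda M\Lambda^{-1}-M)\le y/2$, so
$$\rho\big(\Lambda(M-z)^{-1}\Lambda^{-1}\big)\le2/y. \tag{6.18}$$

Put $u=(T-z)^{-1}\hat{\mathbf g}$ and $\hat u=(\hat\Sigma-z)^{-1}\hat{\boldsymbol\gamma}$. Suppose that $y_0:=(l^3/N)^{1/2}\le y\le1$. By (6.18), $u$ is negligible beyond the coordinate $J=\lceil l^2y^{-1}\log^2n\rceil$. The bound (6.7) on $J+2l$ indices is $o(y)$, and so is (6.9). Thus $|(\hat\Sigma-z)P_Ju-\hat{\boldsymbol\gamma}|=o(y)(1+|u|)$, and
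$$|\hat u-u|=o(1)(1+|u|),\qquad |u|^2=\operatorname{Im}F(z)/y. \tag{6.19}$$

*Proof of (b).* Take $z=\mathrm iy$ with $y=N^{-\delta/2}/l\ge y_0$. By (6.16),
$$\operatorname{Im}F(\mathrm iy)=-y+\exp\langle\log|h-\mathrm iy|\rangle\,\sin\langle\arg(h+\mathrm iy)\rangle.$$
By (6.5), the average argument lies in $[c/l,C/l]$ and the exponential is at least $cy^{C/l}=n^{-o(1)}$. Hence $|u|^2\ge N^{\delta/2-o(1)}$. Every solution satisfies $\hat u=(\hat\Sigma-\mathrm iy)^{-1}\hat\Sigma\hat{\mathbf a}$, so $|\hat{\mathbf a}|\ge|\hat u|$. The claim follows from (6.19).

*Proof of (c).* We have to separate the coefficients from the data to which they are applied. A superscript $\circ$ marks quantities computed after replacing $\varepsilon_m,\dots,\varepsilon_{m+1-2l}$ by zero. Recall that $l=n^{o(1)}$.

The vector $\boldsymbol\delta=\mathbf Z-\mathbf Z^\circ$ is supported on the first $2l$ coordinates, and $|\boldsymbol\delta|\prec1$. The smoothing weights are $O(1/N)$, so $\hat{\mathbf Z}-\hat{\mathbf Z}^\circ-\boldsymbol\delta$ has $O(N)$ non-zero entries, each $\prec1/N$. Since $\max|\hat Z_i|\prec1$, we get $\hat\gamma_k-\hat\gamma_k^\circ\prec1/N$. For $M=(\eta_n/\eta_n^\circ)\hat\Sigma^\circ$ it follows that
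$$\rho(M-\hat\Sigma)+|\hat{\boldsymbol\gamma}-\hat{\boldsymbol\gamma}^\circ|\prec1/N. \tag{6.20}$$

Let $\varphi(\lambda)=\eta_n/\max(\lambda,\eta_n)$, so that $\eta_n\hat{\mathbf a}^{pd}=\varphi(\hat\Sigma)\hat{\boldsymbol\gamma}$. The vector $\mathbf p=\varphi(M)\hat{\boldsymbol\gamma}^\circ=\eta_n^\circ(\hat{\mathbf a}^{pd})^\circ$ is independent of the removed innovations. A partial fraction decomposition shows that, with $z=\eta_n+\mathrm iy$,
$$\varphi(\lambda)=\frac12-\frac1\pi\int_0^\infty\operatorname{Re}\Big(\frac{\mathrm iy}z\,\frac1{\lambda-z}\Big)dy. \tag{6.21}$$
We bound the $\ell^1$ norm $|\cdot|_1$ of $U(y)=\{(\hat\Sigma-z)^{-1}-(M-z)^{-1}\}\hat{\boldsymbol\gamma}$.

For $y\ge y_0$, the resolvent identity and (6.18) give $|\Lambda U(y)|\prec1/(Ny^2)$. Hence $|U(y)|_1\prec(1+y^{-1/2})/(Ny^2)$.

At $y=y_0$, formulas (6.16) and (6.19) give $|\hat u|\prec y_0^{-1/2}$. By (6.20) the same holds for $(M-z)^{-1}\hat{\boldsymbol\gamma}$. For both vectors, $y$ times the norm is non-decreasing in $y$. Therefore, for $y\le y_0$,
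$$|U(y)|\prec N^{-1/4}y^{-1}\min\{1,(Ny)^{-1}\}.$$
By (6.18), coordinates beyond $l^2y^{-1}\log^2n$ are negligible or absent. Passing to the $\ell^1$ norm thus costs a factor $\prec y^{-1/2}$.

We insert these bounds in (6.21) and use $|y/z|\le\min(1,y/\eta_n)$. Together with (6.20) this yields
$$|\eta_n\hat{\mathbf a}^{pd}-\mathbf p|_1\prec n^\beta N^{-3/4}+N^{-1/4}+n^{1/2}N^{-1}.$$
The right-hand side tends to zero at a polynomial rate, because $N\asymp n^{4/5}$ and $\beta<3/5$. As $|\mathbf p|\prec1$, we conclude that
$$\eta_n(\hat{\mathbf a}^{pd})^\top\hat{\mathbf Z}=Y+o_{\mathbb P}(1),\qquad Y=\mathbf p^\top\hat{\mathbf Z}^\circ+\sum_{k=1}^{2l}(\Psi\mathbf p)_k\,\varepsilon_{m+1-k}.$$

Condition on $\mathcal F_{m-2l}$. By (6.10) and (6.17), the conditional variance of $Y$ is at least $cl^{4d-1}$ with probability tending to one. Its conditional fourth moment is at most a constant times the square of its conditional second moment. The Paley–Zygmund inequality gives $\liminf\mathbb P(|Y|\ge cl^{2d-1/2})>0$. Since $l^{2d-1/2}\to\infty$, $\eta_n\asymp n^{-\beta}$ and $X_{m+1}-\hat\mu(m/n)=O_{\mathbb P}(1)$, the proof is complete. ∎
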